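# The Attainable Rates of Generalized Bundle Methods with Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a Bundle method with aggregation can be made by the choice of its stabilizing term. The term is a convex function that is fixed during the run and does not depend on the objective. The Bundle holds the last aggregated cut and the $B-1$ latest cuts, and may be initialized with a lower bound. Given a nonincreasing sequence $a_k\ge0$, we ask whether some term gives error $O(\exp(-a_1-\dots-a_k))$ after $k$ iterations on all polyhedral functions that are bounded below, in any dimension. For $B=2$ this is possible if and only if $\sum a_k^2<\infty$. For each $B\ge3$ it is possible if and only if $a_k\to0$. Thus two cuts can reach $\exp(-\sqrt k/\log k)$ but not $\exp(-\sqrt{k/\log k})$, while a third cut gives every rate short of linear. The two-cut lower bound holds on a multiple of the absolute value, and the matching upper bound holds on all sharp Lipschitz convex functions.

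**Keywords:** NonDifferentiable Optimization, Bundle methods, aggregation, lower bounds

## 0. Introduction

In the generalized Bundle methods of Frangioni [Fr98] [Fr02], the quadratic proximal term is replaced by an almost arbitrary convex function. One of the motivations is speed. When the Bundle is compressed to the aggregated cut and the newest cut, the estimate for the Null Steps of the quadratic method is sublinear. It is suggested in [Fr98 - §3, after Corollary 3.14] that another term might realize a constant fraction of the first-order improvement at each Null Step, and hence give a linear rate. We find out exactly how much can be gained in this way over a whole run.

The efficiency estimates known to us concern the quadratic term [Ki00] [DR17] [DG23]. On sharp Lipschitz functions, Díaz and Grimmer [DG23] prove a bound of $O(1/\varepsilon)$ iterations for a fixed proximal parameter. They obtain $O(\log(1/\varepsilon))$ with a parameter computed from the optimal value and the sharpness constant, and $O(\log^2(1/\varepsilon))$ calls in total by running many copies of the method in parallel. Lin and Zhang [LZ26] prove a linear rate for a fixed parameter under quadratic growth, provided that as many cuts are stored as the function has smooth pieces. We know of no lower bound that is valid for all stabilizing terms. Nor do we know of a superpolynomial rate for a fixed term with two or three cuts.

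Our main result, Theorem 1.2, characterizes the rates that a fixed term can guarantee on polyhedral functions. With two cuts,
$$O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^{1+\theta}\big)$$
iterations can be guaranteed for every $\theta>0$, but not for $\theta=0$. With three cuts one can come arbitrarily close to $O(\log(1/\varepsilon))$. No fixed number of recent cuts reaches that bound in all dimensions. The terms that give these rates use no information about the function and need no restarts, but the constants depend on the function and on the initialization.

The obstruction is a form of the zigzagging of conditional gradient methods [CC68], of which Null Steps are a dual version (see e.g. [FS24]). Our argument must cover every convex term, and it does so by a budget. To halve an error of size $\Delta$ quickly, two cuts need the slope of the term to vary substantially at distances of order $\Delta$ from the origin. Since the slope is monotone, these variations are summable over all scales. A third cut removes the need for them.

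The paper is organized as follows. The method and the main theorem are stated in §1, and the primal-dual estimates are collected in §2. The lower bounds are proved in §3, and the upper bounds in §4 and §5. Cold starts, resets and variable parameters are treated in §6, and §7 concludes.

The scalar product of two vectors is written $vw$, and $\|\cdot\|$ is the Euclidean norm. The conjugate of $D$ is $D^*$. The letters $c$ and $C$ denote positive constants that may depend on the run but not on the iteration.

## 1. Overview of the method

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with finite infimum $\varphi_{\min}$. When called at $y_i$, a black box returns the *cut* $\ell_i(y)=\varphi(y_i)+g_i(y-y_i)$, where $g_i\in\partial\varphi(y_i)$.

A *stabilizing term* is a closed convex function $D$ with the first three properties of [Fr98]:

**P1)** $D\ge0$ and $D(0)=0$.

**P2)** For each $\varepsilon>0$, the set $\{D\le\varepsilon\}$ is a compact neighbourhood of $0$.

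**P3)** $D(d)/\|d\|\to\infty$ as $\|d\|\to\infty$; equivalently, $D^*$ is finite everywhere.

We keep the numbering of [Fr98] for one further property, which is not assumed unless stated.

**P6)** $\partial D(0)=\{0\}$; equivalently, $D^*(z)>0$ for all $z\ne0$.

Properties P4 and P5 there concern the dependence on a parameter $t$, and are satisfied by $D_t=D/t$. Except in Observation 6.2, $t$ is fixed and absorbed into $D$.

Fix $m\in(0,1)$ and an integer $B\ge2$. The algorithm is given in Figure 1.

> Choose $\bar y_1=y_0$ and an affine function $A_0\le\varphi$, and obtain $\ell_0$. For $i=1,2,\dots$:
>
> 1. Let $\beta_i$ consist of $A_{i-1}$ and of the cuts $\ell_j$ with $\max\{0,i-B+1\}\le j\le i-1$. Let $\varphi_i$ be their maximum.
> 2. Find a minimizer $d_i$ of $\varphi_i(\bar y_i+d)+D(d)$, and set $y_i=\bar y_i+d_i$. Find a convex combination $A_i$ of the members of $\beta_i$ active at $y_i$ whose slope $z_i$ satisfies $-z_i\in\partial D(d_i)$.
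> 3. Set $p_i=\varphi(\bar y_i)-A_i(y_i)$ and $h_i=p_i-D(d_i)$. Stop if $h_i=0$.
> 4. Obtain $\ell_i$. If $\varphi(y_i)\le\varphi(\bar y_i)-mp_i$, set $\bar y_{i+1}=y_i$ (Serious Step, SS). Otherwise set $\bar y_{i+1}=\bar y_i$ (Null Step, NS).

*Figure 1: the $B$-cut method*

The objects in step 2 exist by P3 and the optimality conditions. The function $A_i$ is the aggregated cut of [Ki83], and $B=2$ is the minimal β-strategy of [Fr98]. The choice $A_0=\ell_0$ is a *cold start*. A constant $A_0$ is a known lower bound on $\varphi$, as in [Fr98 - Assumption 3.2].

A *run* is any sequence that the method can generate. Its error is $\Delta_i=\varphi(\bar y_i)-\varphi_{\min}$. If the method stops, all quantities keep their last values.

Let $\sigma_i=\varphi(\bar y_i)-A_i(\bar y_i)\ge0$. Fenchel duality [Fr98 - §2] gives
$$h_i=\varphi(\bar y_i)-\min_d\{\varphi_i(\bar y_i+d)+D(d)\}=\sigma_i+D^*(-z_i),\qquad p_i=\sigma_i-z_id_i\ge h_i. \tag{1.1}$$
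It also gives
$$h_i\le\varphi(\bar y_i)-A(\bar y_i)+D^*(-\nabla A)\qquad\text{for every }A\in\beta_i. \tag{1.2}$$

**Definition 1.1:** let $a_1\ge a_2\ge\dots\ge0$, and put $\varepsilon_k=\exp(-a_1-\dots-a_k)$. The sequence is *attainable with $B$ cuts* if for every $n$ there is a stabilizing term on $\mathbb R^n$ for which every run, on every polyhedral function that is bounded below, satisfies $\Delta_k=O(\varepsilon_k)$.

**Theorem 1.2:** *a nonincreasing sequence $a_k\ge0$ is attainable*

*(i) with $B=2$ cuts if and only if $\sum_k a_k^2<\infty$;*

*(ii) with $B\ge3$ cuts if and only if $a_k\to0$.*

Necessity is Corollary 3.4, and sufficiency is given by Corollaries 4.2 and 5.3. If $\sum a_k<\infty$ the theorem is trivial, since $\Delta_k$ is nonincreasing. Hence we assume $\sum a_k=\infty$ from now on.

## 2. Primal-Dual estimates

The dual value $h_i$ is a standard measure of progress for the quadratic term [DR17] [DG23] [LZ26]. It may increase at a SS, so we combine it with the error:
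$$\Phi_i=h_i+\tfrac2m\Delta_i.$$

**Lemma 2.1:** *at a NS, $h_{i+1}\le h_i$. At a SS, $\Phi_{i+1}\le\Phi_i-h_i$. In particular, $\Phi_i$ is nonincreasing.*

*Proof:* apply (1.2) at iteration $i+1$ with $A=A_i$. This proves the first claim. At a SS it gives
$$h_{i+1}\le\varphi(y_i)-A_i(y_i)+D^*(-z_i)\le(1-m)p_i+h_i.$$
Since $\Delta_{i+1}\le\Delta_i-mp_i$, we get $\Phi_{i+1}\le\Phi_i-p_i\le\Phi_i-h_i$. ♦

Define
$$K_i=\ell_i-A_i,\qquad E_i(d)=D(d)-D(d_i)+z_i(d-d_i)\ge0.$$

**Lemma 2.2:** *if iteration $i$ is a NS, then $K_i(y_i)>(1-m)p_i$. If iterations $i,\dots,j-1$ are all NS, then*
$$h_i-h_j=(\varphi_j-A_i)(y_j)+E_i(d_j).$$

*Proof:* the first claim restates the failure of the test in step 4. For the second, let $\bar y$ be the common current point. Subtract the identity $A_i(y_j)+D(d_j)=\varphi(\bar y)-h_i+E_i(d_j)$ from $\varphi_j(y_j)+D(d_j)=\varphi(\bar y)-h_j$. ♦

The upper bounds use *radial* terms. A *profile* is a continuous, strictly increasing, unbounded function $\rho:[0,\infty)\to[0,\infty)$. It defines
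$$D(d)=\int_0^{\|d\|}\rho(s)\,ds.$$
This is a strictly convex stabilizing term, and it satisfies P6 exactly when $\rho(0)=0$. We write $s_i=\|d_i\|$ and $r_i=\|z_i\|$. If $s_i>0$, then $r_i=\rho(s_i)$ and $d_i$ is a positive multiple of $-z_i$. If $s_i=0$, then $r_i\le\rho(0)$. In both cases $p_i=\sigma_i+r_is_i$.

A function is *$\mu$-sharp*, where $\mu>0$, if it attains its minimum and
$$\varphi(y)-\varphi_{\min}\ge\mu\,\mathrm{dist}(y,\arg\min\varphi)\qquad\text{for all }y.$$
A polyhedral function that is bounded below is Lipschitz, and it is sharp by Hoffman's bound [Ho52]. If $\varphi$ is $L$-Lipschitz, so are all its affine minorants, and $K_i$ is $2L$-Lipschitz.

The next lemma uses the customary comparison with a point on the segment to the nearest minimizer, as in [DG23].

**Lemma 2.3:** *let $D$ be radial, and let $\varphi$ be $\mu$-sharp with $\mu>\rho(0)$. For each run there is a $\tau>0$ such that $h_i\ge\tau\Phi_i$ for all $i$.*

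*Proof:* choose $\theta\in(0,1]$ with $\rho(\theta\Delta_1/\mu)<\mu$. Let $y^*$ be the minimizer nearest to $\bar y_i$, and use $d=\theta(y^*-\bar y_i)$ in (1.1). Since $\varphi_i\le\varphi$ and $\|d\|\le\theta\Delta_i/\mu$, we obtain
$$h_i\ge\theta\Delta_i\big(1-\rho(\theta\Delta_1/\mu)/\mu\big).$$
Hence $\Delta_i\le Ch_i$, which is the claim. ♦

Under these hypotheses the method can only stop with $\Phi_i=0$. We may therefore disregard stopping in §4 and §5.

## 3. Lower bounds

Let $D$ be any stabilizing term and $b$ a unit vector. If $-\zeta b\in\partial D(d)$, the subgradient inequality at the points $0$ and $\pm2\lambda b$ gives
$$\zeta\,(bd)\le0,\qquad\text{and}\qquad |bd|\le\lambda\ \Rightarrow\ |\zeta|\le\max_\pm D(\pm2\lambda b)/\lambda\quad(\lambda>0). \tag{3.1}$$
Put
$$\eta=\frac m{100},\qquad q=\frac{1-m}{1+m}.$$
Choose $R,M>0$ such that
$$\max_\pm D(\pm18Rb)\le9\eta RM. \tag{3.2}$$
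This is possible by P2. Under P6 any $M$ will do, provided that $R$ is small.

We run the 2-cut method on $\varphi(y)=M|by|$, with $|b\bar y_1|=R$ and $A_0\equiv-MR$. Dividing $\varphi$ and $D$ by $M$ does not change the run, so we assume $M=1$. All cuts are functions of $x=by$. Writing $\xi=bd$, we get from (3.1) and (3.2)
$$-\zeta b\in\partial D(d),\quad|\xi|\le9R\quad\Rightarrow\quad|\zeta|\le\eta. \tag{3.3}$$

Before an iteration, write the aggregated cut as $\zeta x-e$ and the last cut as $\lambda x$, where $\lambda=\pm1$. Let $\bar x=b\bar y$, so that $\Delta=|\bar x|$. The iteration gives some weight $\gamma\in[0,1]$ to the last cut, and produces
$$\zeta'=\zeta+\gamma(\lambda-\zeta),\qquad e'=(1-\gamma)e.$$
We write the trial point as $x=-\lambda w$, and the new error as $\Delta'$.

**Lemma 3.1:** *before every iteration,*
$$|\zeta|\le\eta,\qquad0<\Delta\le R,\qquad(1-5\eta)q\Delta\le e\le R. \tag{3.4}$$
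*Moreover:*

*(a) $w\ge e/(1+\eta)$ and $\gamma\le2|\zeta'-\zeta|\le4\eta$. If $\gamma>0$, then $w\le e/(1-\eta)$.*

*(b) At a SS, $e\le(1-m)\Delta$, $\ \frac q2\Delta\le\Delta'\le(1-m)\Delta$, and $e'\ge(1-15\eta)\Delta'$.*

*Proof:* the bounds (3.4) hold initially. Assume that they hold before some iteration. At the trial point, the aggregated cut exceeds the last cut by
$$(1-\lambda\zeta)w-e. \tag{3.5}$$

Suppose that $\gamma=1$. Then $\zeta'=\lambda$, so (3.1) and (3.3) give $-\lambda\xi>9R$, and hence $w>8R$. This makes (3.5) positive, although the last cut must be active. Therefore $\gamma<1$.

It follows that the aggregated cut is active and (3.5) is nonnegative, which gives $w\ge e/(1+\eta)$. If $\gamma>0$, then (3.5) vanishes. In that case $w\le e/(1-\eta)\le2R$ and $|\xi|\le3R$, so $|\zeta'|\le\eta$ by (3.3). If $\gamma=0$, then $\zeta'=\zeta$. Since $|\lambda-\zeta|\ge1/2$, this proves (a).

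The model value at the trial point is $-\lambda\zeta w-e$. Thus the iteration is a SS exactly when
$$(1+m\lambda\zeta)w+me\le(1+m)q\Delta. \tag{3.6}$$
Since (3.5) is nonnegative, the left side is at least $(1+m)e/(1-\lambda\zeta)$, with equality if $\gamma>0$.

At a NS with $\gamma>0$ we therefore have $e>(1-\eta)q\Delta$, and so $e'\ge(1-5\eta)q\Delta$. At a NS with $\gamma=0$, the quantities in (3.4) do not change.

At a SS we have $e\le(1+\eta)q\Delta\le(1-m)\Delta$ and $\Delta'=w$. By (3.6) and (3.4),
$$(1-\eta)w\le\Big(\frac{1+m}{1-5\eta}-m\Big)e\le\frac{1+5\eta}{1-5\eta}\,e.$$
Hence $e'\ge(1-4\eta)e\ge(1-15\eta)w$. Finally,
$$\frac q2\Delta\le\frac e{1+\eta}\le w\le\frac{(1+\eta)q\Delta}{1-15\eta}\le(1-m)\Delta.$$
This proves (b). It also restores (3.4), because $1-15\eta\ge q$. ♦

After each SS, then, the ratio $e/\Delta$ is close to $1$, and it must fall to $1-m$ before the next one. We now count the iterations that this takes.

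**Theorem 3.2:** *there is a constant $C_m$, depending only on $m$, with the following property. For every stabilizing term and every run described above, there are numbers $a_i^*\ge0$ with $\sum_i(a_i^*)^2\le C_m^2$ such that*
$$\Delta_{k+1}\ge\Delta_1\exp(-a_1^*-\dots-a_k^*)\ge\Delta_1\exp(-C_m\sqrt k)\qquad\text{for all }k.$$

*Proof:* for an interval $J\subseteq[-9R,9R]$, let $\omega(J)$ be the diameter of the set
$$Z(J)=\{\zeta:\ -\zeta b\in\partial D(d)\text{ for some }d\text{ with }bd\in J\},$$
with $\omega(J)=0$ if this set is empty. By (3.3), $Z(J)\subseteq[-\eta,\eta]$. By monotonicity of $\partial D$, the sets $Z(J)$ of disjoint intervals are ordered along the line. Hence
$$\sum\omega(J)\le2\eta\qquad\text{for every family of disjoint intervals.} \tag{3.7}$$

A *phase* is a maximal sequence of iterations with the same current point. Suppose that phase $j$ ends with a SS, has $n_j$ iterations, and has error $\Delta=|\bar x|$. Let
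$$J_j=-\mathrm{sign}(\bar x)\,[\,m\Delta/4,\ 2\Delta\,].$$
Call a NS of this phase *slow* if it has $\gamma>0$ and starts with $e\le(1-m/2)\Delta$.

By Lemma 3.1, the phase starts with $e\ge(1-0.15m)\Delta$, and its last iteration starts with $e\le(1-m)\Delta$. The first value of $e$ not exceeding $(1-m/2)\Delta$ is at least
$$(1-4\eta)(1-m/2)\Delta\ge(1-0.54m)\Delta.$$
So the slow steps decrease $e$ by at least $0.46m\Delta$ in total, and their weights $\gamma$ sum to at least $0.46m$.

At a slow step, $w\le e/(1-\eta)\le(1-m/4)\Delta$. Therefore $\xi\in J_j$ and $\zeta'\in Z(J_j)$. The slope $\zeta$ does not change between consecutive slow steps. By Lemma 3.1(a), the first slow step has $\gamma\le0.04m$, and each of the others has $\gamma\le2\omega(J_j)$. Hence $0.42m\le2n_j\omega(J_j)$, and so
$$1/n_j\le5\,\omega(J_j)/m. \tag{3.8}$$

Choose an integer $\nu$ with $2(1-m)^\nu<m/4$. By Lemma 3.1(b), intervals $J_j$ whose indices are congruent modulo $\nu$ are disjoint. Thus (3.7) and (3.8) give $\sum_j1/n_j\le\nu/10$.

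Set $a_i^*=\log(2/q)/n_j$ if iteration $i$ belongs to a phase $j$ that ends with a SS, and $a_i^*=0$ otherwise. Then
$$\sum_i(a_i^*)^2\le\frac\nu{10}\log^2(2/q)=:C_m^2.$$
Each SS multiplies the error by at least $q/2$, which proves the first inequality. The second is Cauchy–Schwarz. ♦

In these runs $h_i\ge\sigma_i\ge(1-\eta)\Delta_i$. If every NS decreased $h_i$ by a constant fraction, Lemma 2.1 would give linear convergence. Hence, whatever the term, the constant-fraction estimate contemplated in [Fr98] cannot hold over a whole run.

With more cuts, a weaker obstruction remains.

**Theorem 3.3:** *let $B\ge2$ and $n\ge B-1$. For every stabilizing term on $\mathbb R^n$, there are a polyhedral function that is bounded below and a run of the $B$-cut method with $\Delta_k\ge\exp(-o(k))$.*

*Proof:* if P6 fails, choose $g\ne0$ with $-g\in\partial D(0)$, and let $\varphi(y)=\max\{gy,-1\}$. From a cold start at $0$, the method stops at once with error $1$.

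Now assume P6. Let $\varphi$ be the maximum of $n+1$ linear functions whose slopes are the vertices of a simplex with $0$ in its interior, and let the black box return one of these functions. Then $\mu\|y\|\le\varphi(y)\le L\|y\|$ for some $\mu,L>0$. Let $F$ be the boundary of the simplex. Every convex combination of at most $B-1$ vertices lies in $F$.

Start with $\varphi(\bar y_1)=R$ and $A_0\equiv-R$, where $R>0$ is so small that
$$(2+2/m)R<\min_{g\in F}D^*(-g).$$
By (1.2) and Lemma 2.1, $D^*(-z_i)\le\Phi_1\le(2+2/m)R$. Hence $z_i\notin F$, and $A_{i-1}$ has a positive weight $1-\gamma_i$ in $A_i$. Writing $e_i=-A_i(0)$, we have
$$e_i=(1-\gamma_i)e_{i-1}>0,\qquad z_i=(1-\gamma_i)z_{i-1}+\gamma_if_i\quad\text{with }f_i\in F.$$
Since $A_{i-1}$ is active at $y_i$, we have $A_{i-1}(y_i)\ge\ell_{i-1}(y_i)$, and so $\|y_i\|\ge e_{i-1}/(2L)$. It follows that $\Delta_k\ge ce_k$.

If $\Delta_k$ does not tend to $0$, we are done. Otherwise there are infinitely many SS. At each of them $mh_i\le\Delta_i$, so $\Phi_i\to0$. By P6, $z_i\to0$. Since $F$ is bounded away from $0$, this forces $\gamma_i\to0$, and therefore $e_k=\exp(-o(k))$. ♦

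**Corollary 3.4:** *the conditions of Theorem 1.2 are necessary.*

*Proof:* if a sequence is attainable with two cuts, Theorem 3.2 gives
$$ka_k\le a_1+\dots+a_k\le C+a_1^*+\dots+a_k^*.$$
The arithmetic means of a square-summable sequence are square-summable, by Hardy's inequality. Hence $\sum a_k^2<\infty$. For $B\ge3$, Theorem 3.3 gives $ka_k\le o(k)$. ♦

## 4. Convergence with two cuts

The constant fraction can be replaced by any concave fraction that satisfies a Dini condition. Let $W$ be continuous, concave and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$, with $W(0)=0$ and
$$\int_0^1\frac{W(u)}u\,du<\infty.$$
Define
$$\rho(s)=\Big(2\int_0^s\frac{W(u)}u\,du\Big)^{1/2}. \tag{4.1}$$
This is a profile with $\rho(0)=0$. Its derivative $\rho'(s)=W(s)/(s\rho(s))$ is nonincreasing, because $W(s)/s$ is.

**Theorem 4.1:** *let $D$ have the profile (4.1), let $B\ge2$, and let $\varphi$ be Lipschitz and sharp. For every run there is a $c>0$ such that*
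$$\Phi_{i+1}\le(1-cW(\Phi_i))\,\Phi_i\qquad\text{for all }i.$$

*Proof:* at a SS the claim follows from Lemmas 2.1 and 2.3, since $W(\Phi_i)\le W(\Phi_1)$.

Let $L$ be a Lipschitz constant of $\varphi$, and define $S_i$ by $S_i\rho(S_i)=p_i$. Since $\rho(s_i)=r_i\le L$ and $\sigma_i\le\Phi_1$, the sequences $p_i$ and $S_i$ are bounded. By enlarging $L$ we may assume that $\rho(S_i)\le L$ for all $i$. Then
$$s_i\le S_i,\qquad S_i\ge h_i/L,\qquad\lambda:=\frac{(1-m)p_i}{4L}\le S_i.$$

Consider a NS. Since $\varphi_{i+1}\ge\max\{A_i,\ell_i\}$, Lemma 2.2 gives
$$h_i-h_{i+1}\ge\max\{0,K_i(y_{i+1})\}+E_i(d_{i+1}).$$
If $\|d_{i+1}-d_i\|\le\lambda$, then
$$K_i(y_{i+1})\ge(1-m)p_i-2L\lambda=(1-m)p_i/2.$$

Suppose instead that $\|d_{i+1}-d_i\|>\lambda$. The function $\rho(s)-\rho'(2S_i)s$ is nonnegative and nondecreasing on $[0,2S_i]$. Hence $D$ is strongly convex on the ball of radius $2S_i$, with modulus
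$$\rho'(2S_i)=\frac{W(2S_i)}{2S_i\,\rho(2S_i)}\ge\frac{W(S_i)}{4p_i}.$$
The point of the segment $[d_i,d_{i+1}]$ at distance $\lambda$ from $d_i$ lies in this ball. As $E_i$ is convex and is minimized at $d_i$,
$$E_i(d_{i+1})\ge\frac{W(S_i)}{8p_i}\,\lambda^2=\frac{(1-m)^2}{128L^2}\,W(S_i)\,p_i.$$

Since $W(S_i)$ is bounded, in both cases $h_i-h_{i+1}\ge cW(h_i/L)h_i$. Lemma 2.3 and the inequality $W(\theta u)\ge\theta W(u)$, valid for $0\le\theta\le1$, complete the proof. ♦

**Corollary 4.2:** *let $a_k$ be nonincreasing and square-summable. There is a profile with $\rho(0)=0$ for which, in every dimension, every run of the 2-cut method on a sharp Lipschitz function satisfies $\Delta_k=O(\varepsilon_k)$.*

*Proof:* we have
$$\sum_k(a_k-a_{k+1})\big(1+\log(1/\varepsilon_k)\big)=a_1+\sum_ka_k^2<\infty.$$
Choose positive numbers $\lambda_k\uparrow\infty$ so that the series still converges when its $k$-th term is multiplied by $\lambda_k$. Set
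$$W(u)=\sum_k\lambda_k(a_k-a_{k+1})\min\{1,u/\varepsilon_k\}.$$
Since $\int_0^1\min\{1,u/\varepsilon_k\}\,du/u=1+\log(1/\varepsilon_k)$, the function $W$ has all the required properties. Moreover, $W(\varepsilon_k)\ge\lambda_ka_k$.

Let $Q_k=\Phi_k/\varepsilon_k$, and let $k$ be so large that $c\lambda_k\ge1$. If $Q_k\ge1$, Theorem 4.1 gives $\Phi_{k+1}\le\exp(-a_k)\Phi_k$, and hence $Q_{k+1}\le Q_k$. If $Q_k<1$, then $Q_{k+1}\le\exp(a_1)$. Thus $Q_k$ is bounded. ♦

For example, $a_k=(k\log^{1+\theta}(k+1))^{-1/2}$ and its multiples are attainable with two cuts when $\theta>0$, and are not when $\theta=0$. This gives the iteration counts quoted in §0.

## 5. Convergence with three cuts

Theorem 4.1 draws its progress from $\rho'$, and the integrability of $\rho'$ is what limits it. With a third cut, a lower bound on $\rho$ itself is enough.

The reason is the following. While $h_i$ stagnates, the trial points stay almost on a ray issuing from the current point. With two cuts they can oscillate along it. With three cuts they cannot move outwards and then inwards, so they soon run out of room.

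Let $\alpha_i=\varphi(\bar y_i)-\ell_i(\bar y_i)$ be the linearization error of the new cut.

**Lemma 5.1:** *let $D$ be radial, $B\ge3$, and $\varphi$ be $L$-Lipschitz. Let $0<\kappa\le(1-m)/20$ and $N=\lceil\kappa^{-4}\rceil$. Suppose that $N$ consecutive iterations, numbered $1,\dots,N$, are NS, and that*
$$\rho(\kappa h_1/L)\ge\kappa L,\qquad\alpha_i\le h_1/\kappa\quad(1\le i\le N).$$
*Then $h_{N+1}\le(1-\kappa^{14})h_1$.*

*Proof:* replace $\varphi(y)$ by $\varphi(h_1y/L)/h_1$ and $D(d)$ by $D(h_1d/L)/h_1$. We may then assume that $L=h_1=1$, $\rho(\kappa)\ge\kappa$ and $\alpha_i\le1/\kappa$. Let $\bar y$ be the current point, put $\theta=\kappa^{14}$, and suppose that $h_{N+1}>1-\theta$.

First, $\ell_i$ is active at $y_{i+1}$. Otherwise $y_{i+1}$ would also solve the master problem for the maximum $\psi$ of the other members of $\beta_{i+1}$. But $A_i\le\psi\le\varphi_i$, so by strict convexity of $D$ that problem has the unique solution $y_i$. At $y_i$ the cut $\ell_i$ is active, a contradiction.

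Also $\ell_i\in\beta_{i+2}$, because $B\ge3$. Lemma 2.2 now gives, for $i\le N$,
$$K_i(y_i)\ge20\kappa p_i\ge10\kappa,\qquad0\le K_i(y_{i+1})\le\theta,\qquad E_i(d_{i+1})\le\theta, \tag{5.1}$$
and, for $i<N$,
$$K_i(y_{i+2})\le\theta. \tag{5.2}$$
Since $K_i$ is 2-Lipschitz, (5.1) implies $\|d_{i+1}-d_i\|\ge4\kappa$.

*Step 1: the direction hardly changes.* We have
$$E_i(d_{i+1})=\int_{s_i}^{s_{i+1}}(\rho(s)-r_i)\,ds+(r_is_{i+1}+z_id_{i+1}),$$
and both summands are nonnegative. If $r_i<\kappa$, then $s_i<\kappa$ and hence $s_{i+1}\ge3\kappa$. The integral is then at least $2\kappa(\kappa-r_i)$, and it is at most $\theta$. Thus $r_i\ge\kappa/2$ for all $i\le N$.

Put $u_i=-z_i/r_i$, so that $d_i=s_iu_i$. The second summand equals $r_is_{i+1}\|u_{i+1}-u_i\|^2/2$. Therefore
$$s_{i+1}\|u_{i+1}-u_i\|^2\le4\kappa^{13}\qquad(i<N). \tag{5.3}$$

*Step 2: $\min\{s_i,s_{i+1}\}\le\kappa^{-3}$ for $i<N$.* Suppose that both numbers exceed $\kappa^{-3}$. Consider the affine function $f(s)=K_i(\bar y+su_i)$. Its value $f(0)=\sigma_i-\alpha_i$ lies in $[-1/\kappa,1]$.

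By (5.1), $f(s_i)\ge20\kappa r_is_i\ge10\kappa^2s_i$. So the slope of $f$ is at least $10\kappa^2-\kappa^3$.

On the other hand, $\|u_{i+1}-u_i\|\le2\kappa^8$ by (5.3), so $f(s_{i+1})\le\theta+4\kappa^8s_{i+1}$. The slope is therefore at most $(\theta+1/\kappa)\kappa^3+4\kappa^8\le2\kappa^2$. This is a contradiction.

*Step 3: the distance changes at every step.* By Step 2 and (5.3), for $i<N$,
$$\min\{s_i,s_{i+1}\}\,\|u_{i+1}-u_i\|\le2\kappa^5. \tag{5.4}$$
The left side plus $|s_{i+1}-s_i|$ is at least $\|d_{i+1}-d_i\|$. Hence
$$|s_{i+1}-s_i|\ge3\kappa. \tag{5.5}$$

*Step 4: the sequence $s_1,\dots,s_N$ has no interior local maximum.* Suppose that $s_i<s_{i+1}>s_{i+2}$. This time let $f(s)=K_i(\bar y+su_{i+1})$. By (5.4), both $y_i$ and $y_{i+2}$ are within $2\kappa^5$ of the points of this ray with parameters $s_i$ and $s_{i+2}$ respectively. So (5.1) and (5.2) give
$$f(s_i)\ge8\kappa,\qquad0\le f(s_{i+1})\le\theta,\qquad f(s_{i+2})\le5\kappa^5.$$
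The first two relations show that the slope of $f$ is at most $-7\kappa/s_{i+1}$. Now $s_{i+2}\le\kappa^{-3}$ by Step 2, and $s_{i+1}-s_{i+2}\ge3\kappa$ by (5.5). Hence
$$f(s_{i+2})\ge7\kappa\,\frac{s_{i+1}-s_{i+2}}{s_{i+1}}\ge7\kappa\,\frac{3\kappa}{3\kappa+\kappa^{-3}}\ge14\kappa^5,$$
a contradiction.

The sequence therefore consists of a decreasing part followed by an increasing part, either of which may be empty. Each of $s_2,\dots,s_{N-1}$ has a larger neighbour, and so lies in $[0,\kappa^{-3}]$ by Step 2. By (5.5),
$$N\le2+2(\kappa^{-4}/3+1)<\kappa^{-4},$$
which contradicts the choice of $N$. ♦

For polyhedral functions, the hypothesis on the linearization errors eventually holds.

**Theorem 5.2:** *let $B\ge3$, and let $D$ be radial with $\rho(s)/\sqrt s$ nonincreasing near $0$. Let $\varphi$ be polyhedral and $\mu$-sharp, with $\mu>\rho(0)$. For every run there are $c>0$ and $i_0$ such that*
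$$\Phi_{i+\lceil\kappa^{-4}\rceil}\le(1-c\kappa^{14})\,\Phi_i\qquad\text{whenever }i\ge i_0\text{ and }0<\kappa\le c\,\rho(\Phi_i)^2.$$

*Proof:* we first show that $\Phi_i\to0$. If there are infinitely many SS, this follows from Lemmas 2.1 and 2.3.

Otherwise $h_i$ eventually decreases to a limit. By Lemma 2.2, $E_i(d_{i+1})\to0$ and $\limsup K_i(y_{i+1})\le0$. The $z_i$ and $d_i$ are bounded and $D$ is strictly convex, so the first relation implies $d_{i+1}-d_i\to0$. The second then gives $K_i(y_i)\to0$. Hence $h_i\to0$, and $\Phi_i\to0$ by Lemma 2.3.

Next,
$$h_i\ge D^*(-z_i)=\int_0^{s_i}(\rho(s_i)-\rho(s))\,ds.$$
The right side is strictly increasing in $s_i$, so $s_i\to0$.

At a SS with index $j$, we have $s_j\rho(s_j)\le p_j\le\Delta_j/m$. Distinguishing the cases $s_j\le\Delta_j$ and $s_j>\Delta_j$, we get $s_j\le C\Delta_j/\rho(\Delta_j)$. For large $i$ and $j\ge i$, the assumption on $\rho$ turns this into
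$$s_j\le C\sqrt{\Delta_j}\ \frac{\sqrt{\Phi_i}}{\rho(\Phi_i)}.$$
By Lemma 2.3, the errors $\Delta_j$ decrease geometrically along the SS. Summing over the SS, we find that $\bar y_i$ converges to a point $y_\infty$, and that
$$\|\bar y_i-y_\infty\|\le C\Phi_i/\rho(\Phi_i).$$

The trial points also converge to $y_\infty$. Since $\varphi$ is polyhedral, every cut taken close enough to $y_\infty$ agrees with $\varphi$ at $y_\infty$. Hence, for large $i$ and every $j\ge i$ with $\bar y_j=\bar y_i$,
$$\alpha_j\le2L\|\bar y_i-y_\infty\|\le Ch_i/\rho(\Phi_i).$$
Also, for large $i$ and small $\kappa$, Lemma 2.3 and the assumption on $\rho$ give
$$\rho(\kappa h_i/L)\ge\sqrt{\kappa\tau/L}\ \rho(\Phi_i).$$
Since $\rho(\Phi_i)$ is bounded, the numerical hypotheses of Lemma 5.1 hold whenever $\kappa\le c\rho(\Phi_i)^2$, for a suitable $c$.

Consider the $\lceil\kappa^{-4}\rceil$ iterations starting at $i$. If they are all NS, then $\Phi$ decreases by at least $\kappa^{14}h_i\ge\tau\kappa^{14}\Phi_i$. If one of them is a SS, it multiplies $\Phi$ by at most $1-\tau$. ♦

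**Corollary 5.3:** *let $a_k\downarrow0$ and $B\ge3$. There is a profile with $\rho(0)=0$ for which, in every dimension, every run on a polyhedral function that is bounded below satisfies $\Delta_k=O(\varepsilon_k)$.*

*Proof:* set
$$\rho(s)^2=s+\sum_k\big(a_k^{1/20}-a_{k+1}^{1/20}\big)\min\{1,s/\varepsilon_k\}.$$
This defines a profile with $\rho(0)=0$. The ratio $\rho(s)/\sqrt s$ is nonincreasing, and $\rho(\varepsilon_k)^2\ge a_k^{1/20}$.

Let $Q_k=\Phi_k/\varepsilon_k$, with $k$ large. If $Q_k<1$, then $Q_{k+1}\le\exp(a_1)$. If $Q_k\ge1$, then $\kappa=a_k^{1/19}$ is admissible in Theorem 5.2. With $N=\lceil\kappa^{-4}\rceil$ we have $Na_k\le2\kappa^{15}$, so
$$Q_{k+N}\le Q_k\exp(2\kappa^{15}-c\kappa^{14})\le Q_k.$$
The intermediate values of $Q$ are at most $2Q_k$. Thus $Q_k$ is bounded. ♦

This completes the proof of Theorem 1.2.

## 6. Extensions and special cases

The question in [Fr98] is posed for a differentiable $D^*$, which corresponds to a strictly convex $D$. For such terms, the two-cut lower bound needs no initial lower bound. Nor can it be avoided by emptying the Bundle at Serious Steps.

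**Observation 6.1:** *let $D$ be strictly convex, and let $R,M$ satisfy (3.2). The conclusion of Theorem 3.2 holds for the 2-cut method on*
$$\varphi(y)=M\max\{|by|,\ (4|by|-7R)/3\},$$
*from a cold start with $|b\bar y_1|=R$. It remains true if, after any of the SS, the aggregated cut is discarded.*

*Proof:* take $M=1$, and note that $\varphi=|x|$ on $[-7R,7R]$. Consider a phase that starts with a single cut. By symmetry, assume $\bar x\in[-R,0)$, so that this cut is $-x$.

By (3.1) and (3.3), the first trial point has $x>8R$. This is a NS, and it returns the cut $(4x-7R)/3$.

In the next master problem neither cut can have weight $1$. Indeed, (3.1) and (3.3) would then place the trial point where that cut is inactive. So both cuts are active, which means $x=R$. This is again a NS. The new aggregated cut has $-\eta\le\zeta\le0$ and $e=(1+\zeta)R$. Thus (3.4) holds, with $e\ge(1-\eta)\Delta$.

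The proofs of Lemma 3.1 and Theorem 3.2 apply from here on, provided that the remaining trial points stay in $(-7R,7R)$. If $\gamma_i>0$, then $|by_i|\le2R$. If $\gamma_i=0$, then $z_i=z_{i-1}$, and strict convexity gives $d_i=d_{i-1}$. In that case either $y_i=y_{i-1}$, or iteration $i-1$ was a SS and $|by_i|\le2|b\bar y_i|+|b\bar y_{i-1}|\le3R$. ♦

Our characterization concerns a fixed term. If the term varies within the bound $t\ge\underline t>0$ imposed in [Fr98], a linear rate with two cuts is still excluded.

**Observation 6.2:** *let the stabilizing terms $D_t$ be nonincreasing in $t$, and let $D_{\underline t}$ satisfy P6. Let iteration $i$ use $D_{t_i}$, with arbitrary $t_i\ge\underline t$. The 2-cut method on $|by|$, started as in §3 with a small $R$, satisfies $\Delta_k\ge\exp(-o(k))$.*

*Proof:* since $D_t\le D_{\underline t}$, the bound (3.1) holds for all $t\ge\underline t$ with $D_{\underline t}$ on its right side. Hence so does (3.3), and Lemma 3.1 remains valid. In particular, $e\le(1+\eta)\Delta$ at all times.

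We may assume that $\Delta_k\to0$. Then $e\to0$, so infinitely many iterations have $\gamma>0$. At these iterations $|\xi|\le2e+\Delta\to0$, so $\zeta'\to0$ by (3.1) and P6. The other iterations leave $\zeta$ unchanged. Therefore $\gamma\to0$, and $\Delta_k\ge e/(1+\eta)\ge\exp(-o(k))$. ♦

Finally, a linear rate becomes possible if we give up P6 and restrict the class of functions. The value of the third cut is then visible on one elementary term.

**Corollary 6.3:** *let $D(d)=r\|d\|+\frac12\|d\|^2$, with $r>0$. The 3-cut method converges linearly on every polyhedral function that is $\mu$-sharp with $\mu>r$. The runs of the 2-cut method in §3, which are on a function of this class, have $\Delta_k\ge c/k$.*

*Proof:* here $\rho(s)=r+s\ge r$, so Theorem 5.2 applies with a constant $\kappa$.

For the second claim, (3.2) implies $M>r$, and $\omega(J_j)$ is at most a constant times the error of phase $j$. By (3.8), the length of that phase is at least a constant divided by its error. The error of the next phase is at least $q/2$ times as large, which gives the bound. ♦

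## 7. Conclusions

The choice of the stabilizing term has a large effect on a Bundle method with aggregation, and this effect has an exact limit. For a fixed term and polyhedral objectives, the guaranteed logarithmic decreases $a_k$ can be any nonincreasing square-summable sequence with two cuts, and any nonincreasing null sequence with three. Further recent cuts do not enlarge this class when the dimension is unrestricted.

These are statements about the framework of [Fr98], and not about black-box complexity. Subgradient methods that use the optimal value or the conditioning are known to converge linearly on sharp functions [Po69] [Go77]. Moreover, our fast terms are almost kinked at the origin, and this makes them slow on flat functions. On $\|y\|^2/2$, for instance, the test in step 4 forces $\rho(s_i)\le\|\bar y_i\|/m$ at every SS.

We have not determined the attainable rates for general $t$-strategies, or for methods that keep several aggregated cuts. We also do not know whether Corollary 5.3 extends to sharp functions that are not polyhedral.

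## References

[CC68] M.D. CANON, C.D. CULLUM "**A Tight Upper Bound on the Rate of Convergence of the Frank-Wolfe Algorithm**" *SIAM J. on Control* **6**, p. 509-516, 1968

[DG23] M. DÍAZ, B. GRIMMER "**Optimal Convergence Rates for the Proximal Bundle Method**" *SIAM J. on Optimization* **33**, p. 424-454, 2023

[DR17] Y. DU, A. RUSZCZYŃSKI "**Rate of Convergence of the Bundle Method**" *JOTA* **173**, p. 908-922, 2017

[Fr98] A. FRANGIONI "**Generalized Bundle Methods**" *Technical Report* **TR-98-04**, Dip. di Informatica, Università di Pisa, 1998

[Fr02] A. FRANGIONI "**Generalized Bundle Methods**" *SIAM J. on Optimization* **13**, p. 117-156, 2002

[FS24] D. FERSZTAND, X.A. SUN "**The Proximal Bundle Algorithm under a Frank-Wolfe Perspective: an Improved Complexity Analysis**" preprint, 2024

[Go77] J.-L. GOFFIN "**On Convergence Rates of Subgradient Optimization Methods**" *Math. Prog.* **13**, p. 329-347, 1977

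[Ho52] A.J. HOFFMAN "**On Approximate Solutions of Systems of Linear Inequalities**" *J. Res. Nat. Bur. Standards* **49**, p. 263-265, 1952

[Ki83] K.C. KIWIEL "**An Aggregate Subgradient Method for Nonsmooth Convex Minimization**" *Math. Prog.* **27**, p. 320-341, 1983

[Ki00] K.C. KIWIEL "**Efficiency of Proximal Bundle Methods**" *JOTA* **104**, p. 589-603, 2000

[LZ26] Z. LIN, Z. ZHANG "**Proximal Bundle Methods: Global Linear Convergence under Piecewise Smoothness and Universal Acceleration**" arXiv:2609.11480, 2026

[Po69] B.T. POLYAK "**Minimization of Unsmooth Functionals**" *USSR Comput. Math. and Math. Phys.* **9**(3), p. 14-29, 1969
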